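# Honest Counterfactual Mean-variance Optimization by Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study counterfactual mean-variance optimization with $k$ bounded outcomes, allowing misspecified nuisance models and unmeasured confounding. We assume that the probability of treatment, given covariates and counterfactuals, has a known positive lower bound and lies within a known $L_2$ distance $\delta_\pi$ of a finite list of candidates. We construct finite-sample confidence bands for the counterfactual means and variances of all long-only allocations. Coverage requires nothing of the outcome regressions, yet the width adapts to them. Suppose each nuisance function is within $\delta$ of a list with sup-norm diameter $\epsilon$ and log-cardinality $n\epsilon^2$. Then, up to logarithmic factors in $n$ and $k$, the width at an allocation $w$ is at most of order
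$$n^{-1/2}+(\delta_\pi+\epsilon_\pi^2)\{\delta_\mu+\epsilon_\mu^2+\tau(w)\},$$
where $\tau(w)$ is the risk of $w$ left unexplained by the covariates. For well-specified lists and sufficiently diversified allocations, the doubly robust remainder $\epsilon_\pi\epsilon_\mu$ is thus replaced by its square. When $\delta_\mu+\epsilon_\mu^2+\tau(w)\lesssim n^{-1/2}$, nearly root-$n$ width is attained with only positivity assumed of the treatment. For polynomially many outcomes, we show that the width is optimal up to logarithms for the mean of the equally weighted allocation, in the worst case over lists.

## 1 Introduction

A counterfactual mean-variance problem asks how to divide a resource among $k$ outcomes in the world that an intervention would produce. Kim, Mishler and Zubizarreta (2022) formulated this problem. For fixed $k$ they estimated its solution at the rate $r_n\vee n^{-1/2}$, where $r_n$ is the product of the propensity and regression errors. Their inference rests on two premises that the analyst generally cannot check: there is no unmeasured confounding, and $r_n=o(n^{-1/2})$.

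For one noisy outcome, premises of this kind are unavoidable (Robins and Ritov 1997). An allocation problem has an additional resource. The bias in the estimated mean of an allocation is at most a multiple of the propensity error times the size of the allocation's residual, and diversification removes noise from that residual. It does not automatically remove regression error, since the errors of $k$ separate fits may all point the same way. We show that the regressions can be fitted jointly so that the error diversifies too, even when they share no structure. The resulting small residuals are observable, so they certify their own consequences.

### 1.1 Related Work

The product rate is standard in debiased machine learning (Chernozhukov et al. 2018). It is optimal when only the errors of the nuisance estimates are known (Balakrishnan et al. 2023; Jin and Syrgkanis 2024). Du et al. (2024) develop doubly robust inference for many outcomes by controlling the remainder outcome by outcome.

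For a single outcome, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate a learner's approximation error from its stochastic error, and the latter can be made to enter through its square. These are the closest results on rates. With two well-specified learners of error $\epsilon$, their remainder is $\epsilon^2$. Ours is $\epsilon^4+\epsilon^2\tau(w)$ up to logarithms, under a sup-norm localization condition. On adaptation, Cai and Guo (2017) show that intervals for a regression coefficient generally cannot adapt to sparsity. Liu et al. (2020) give tests that can refute, though not confirm, the coverage of doubly robust intervals.

Bounding confounding bias by a residual standard deviation is familiar from sensitivity analysis (Chernozhukov et al. 2021). Multiple outcomes have been used against confounding under factor models (Wang et al. 2017; Zheng et al. 2022) and under conditional independence (Zhou et al. 2020). We assume neither.

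Our bands add a bound on the bias to the sampling error, as in Armstrong and Kolesár (2021). The correction in Section 4.2 is a vector form of the balancing ideas of Hirshberg and Wager (2021), Bradic et al. (2022) and Gu et al. (2026). Other borrowed techniques are credited where they are used.

### 1.2 Contribution and Outline

Section 2 states the problem. Section 3 gives explicit bands that are *honest*, meaning valid whatever the outcome regressions are. Section 4 calibrates the estimator and bounds the width of the bands for arbitrary candidate lists and arbitrary dependence among outcomes. No regressions for second moments are needed.

Section 5 gives the lower bound. Its fourth-order term applies to point estimation as well, even without unmeasured confounding, and persists for exponentially many independent outcomes. Section 6 discusses limitations. Proofs are in the supplementary material.

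## 2 Problem Formulation

We observe i.i.d. copies of $Z=(Y,A,X)\sim\mathbb P$, with outcomes $Y\in[-1,1]^k$, a binary treatment $A$ and covariates $X$. Fix a treatment level $a$ and put $T=\mathbb 1(A=a)$. Let $Y^a\in[-1,1]^k$ be the counterfactual, with mean $m^a$ and covariance $\Sigma^a$. For $\lambda\ge0$, the program of Kim et al. (2022) is
$$\text{minimize }\ J(w)=\tfrac12w^\top\Sigma^aw-\lambda w^\top m^a\quad\text{subject to }\ w\ge0,\ \ w^\top\mathbf 1=1,\ \ w^\top m^a\ge r_{\min}.\tag{$\mathsf P_{\rm MV}$}$$

Define the complete propensity $\pi^*=\mathbb P(A=a\mid X,Y^a)$. We maintain two assumptions.

- **(C1)** *Consistency*: $Y=Y^a$ if $A=a$.
- **(C2)** *Positivity*: $\pi^*\ge\eta$ almost surely, for a known $\eta>0$.

The observable nuisance functions are $\pi(X)=\mathbb P(A=a\mid X)$ and $\mu(X)=\mathbb E(Y\mid X,A=a)$. Absence of unmeasured confounding means $\pi^*=\pi$, and we do not require it. The *unexplained risk* of an allocation is
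$$\tau(w)=\left(\mathbb E\left[T\{w^\top(Y-\mu(X))\}^2\right]\right)^{1/2}.$$
It always satisfies $\tau(w)^2\le w^\top\Sigma^aw$. If $w$ puts equal weights on $j$ outcomes that are uncorrelated given $X$ and $A=a$, then $\tau(w)\le j^{-1/2}$.

**Notation.** The sample consists of three independent folds of size $n\ge3$, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. We write $\|h\|_{\mathbb P}$ and $\|h\|_{\mathbb P_s}$ for the corresponding $L_2$ norms, holding fitted functions fixed. The unit $\ell_1$ ball of the relevant dimension is $\mathbb B$; it contains every long-only allocation. The letters $c,C$ denote positive constants depending only on $\eta$. For $\alpha\in(0,1)$, put $\kappa=\{\log(2k/\alpha)/n\}^{1/2}$. Candidate lists may come from an independent pilot sample, on which we then condition.

## 3 Estimation and Inference

What the analyst is willing to assume about treatment assignment is expressed as follows.

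- **(B1)** $\Pi$ is a finite set of functions of $X$ with values in $[\eta,1]$, and $\min_{p\in\Pi}\|\pi^*-p\|_{\mathbb P}\le\delta_\pi$ for a known $\delta_\pi\in[0,1]$.

The radius $\delta_\pi$ covers both misspecification and unmeasured confounding. With $\delta_\pi=1$ the assumption is vacuous.

Let $\widehat\mu$ be any predictor with values in $[-1,1]^k$, fitted on fold 1. Put $K=k+k^2$ and define the $K$-vectors
$$V=(Y,\operatorname{vec}YY^\top),\qquad\widehat V=(\widehat\mu,\operatorname{vec}\widehat\mu\widehat\mu^\top),\qquad R=T(V-\widehat V).$$
Fix any $\tilde\pi\in\Pi$. A *correction* $u=(u_1,\dots,u_n)$ assigns a vector $u_t\in[-2,2]^K$ to each unit of fold 3. Let $\widehat u$ be any correction computed from folds 1 and 2 and the covariates of fold 3. We estimate the first two counterfactual moments by
$$(\widehat m,\operatorname{vec}\widehat M)=\mathbb P_3\left\{\widehat V+\frac R{\tilde\pi}-\Big(\frac T{\tilde\pi}-1\Big)\widehat u\right\},\qquad\widehat\Sigma=\widehat M-\widehat m\widehat m^\top.\tag{1}$$
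This is the usual doubly robust formula with fitted values $\widehat V+\widehat u$.

For $v\in\mathbb R^K$, define the observable quantities $\widehat\sigma(v)=\|v^\top R\|_{\mathbb P_2}$ and
$$D(v,u)=\max_{p\in\Pi}\left|\mathbb P_2\Big\{\Big(\frac1{\tilde\pi}-\frac1p\Big)v^\top R\Big\}-\mathbb P_3\Big\{\Big(\frac p{\tilde\pi}-1\Big)v^\top u\Big\}\right|+\frac{\delta_\pi}\eta\|v^\top u\|_{\mathbb P_3}.$$
The maximum compares the bias that would arise if $p$ were the true propensity with the amount that $u$ would remove. Set
$$\widehat W(v)=\frac{12}{\eta^2}\sqrt{\frac{\log(8K/\alpha)}n}+\frac{\delta_\pi}{\eta^2}\widehat\sigma(v)+D(v,\widehat u).$$
The half-widths for the mean and variance of an allocation are
$$\widehat W_m(w)=\widehat W(w,0),\qquad\widehat W_\Sigma(w)=\widehat W(0,w\otimes w)+(1+|w^\top\widehat m|)\,\widehat W_m(w).$$

**Theorem 3.1.** *Under (C1), (C2) and (B1), for any such $\widehat\mu$ and $\widehat u$, with probability at least $1-\alpha$,*
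$$|w^\top(\widehat m-m^a)|\le\widehat W_m(w),\qquad|w^\top(\widehat\Sigma-\Sigma^a)w|\le\widehat W_\Sigma(w)\qquad\text{for all }w\in\mathbb B.$$

A poor fit can widen the bands but cannot invalidate them. The substantive question is how narrow they can be made.

## 4 Calibration of $\widehat\mu$ and $\widehat u$

The next assumptions affect only the width. Their parameters lie in $[0,1]$.

- **(B2)** For each $i\le k$, $\mathcal F_i$ is a finite set of functions of $X$ with values in $[-1,1]$. It has sup-norm diameter at most $\epsilon_\mu$, and $\log|\mathcal F_i|\le n\epsilon_\mu^2$. Moreover, $\min_{f\in\mathcal F_i}\|\mu_i-f\|_{\mathbb P}\le\delta_\mu$.
- **(B3)** $\Pi$ has sup-norm diameter at most $\epsilon_\pi$, and $\log|\Pi|\le n\epsilon_\pi^2$.

No relation among $\mu_1,\dots,\mu_k$, or among their lists, is assumed. Write
$$\rho_\pi=\delta_\pi+\epsilon_\pi^2,\qquad\rho_\mu=\delta_\mu+\epsilon_\mu^2.$$

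**Remark 1 (Lists from a learner).** Suppose a nuisance function $f$ belongs to a class with a sup-norm $1/n$-net of log-cardinality at most $n\epsilon_0^2$, where $\epsilon_0\ge n^{-1/2}$. For sparse generalized linear models and fixed-depth networks with bounded inputs and weights, $n\epsilon_0^2$ is the number of active parameters up to logarithms. Given a pilot fit $\tilde f$, clip each member of the net to $[\tilde f-\epsilon/2,\tilde f+\epsilon/2]$, with $\epsilon\ge\epsilon_0$. The resulting list has
$$\delta\le1/n+\|(|f-\tilde f|-\epsilon/2)_+\|_{\mathbb P}.$$
If the pilot error has sub-Gaussian norm at most $\epsilon_0$, then $\epsilon\asymp\epsilon_0\sqrt{\log n}$ gives $\rho\lesssim\epsilon_0^2\log n$. If only its $L_q$ norm is at most $\epsilon_0$, for a fixed $q>2$, then $\epsilon=\epsilon_0^{q/(q+2)}$ gives $\rho\lesssim\epsilon_0^{2q/(q+2)}$.

### 4.1 Joint Calibration of the Regressions

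Let $\mathcal F=\prod_i\operatorname{conv}\mathcal F_i$ and $S(w,f)=\|Tw^\top(Y-f)\|_{\mathbb P_1}$. We seek one fit that competes, for every allocation, with the fit tailored to that allocation:
$$\widehat\mu\in\arg\min_{f\in\mathcal F}\ \sup_{w\in\mathbb B,\ f'\in\mathcal F}\{S(w,f)-9S(w,f')\}.\tag{2}$$
This convex program uses neither $\delta_\mu$ nor the covariance of the noise.

**Theorem 4.1.** *Under (C2) and (B2), the fit (2) satisfies*
$$\mathbb E\sup_{w\in\mathbb B}\left\{\|Tw^\top(Y-\widehat\mu)\|_{\mathbb P}-81\,\tau(w)\right\}\le C\{\delta_\mu+(\epsilon_\mu^2+\kappa)\log n\}.$$

Each individual regression may still have error of order $\epsilon_\mu$. For all allocations with small unexplained risk, the stochastic error enters as $\epsilon_\mu^2$.

### 4.2 Calibration of the Correction

We choose the correction by a second convex program:
$$\widehat u\in\arg\min_u\ \sup_{v\in\mathbb B}\{D(v,u)-80\,\eta^{-3}\rho_\pi\,\widehat\sigma(v)\}.\tag{3}$$

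**Theorem 4.2.** *Assume (C1), (C2) and (B1)–(B3), and use (2) and (3). There is a random variable $\Xi\ge0$ such that*
$$\widehat W_m(w)+\widehat W_\Sigma(w)\le C\rho_\pi\tau(w)+\Xi\quad\text{for all }w\in\mathbb B,$$
*and*
$$\mathbb E\,\Xi\le C\{\kappa+\rho_\pi(\rho_\mu+\kappa)\log n\}.$$

Strong common shocks are allowed. They enlarge this bound only for allocations exposed to them.

To illustrate, let $k$ be polynomial in $n$, let $\delta_\mu\le\epsilon_\mu^2$, and put equal weights on $j$ conditionally uncorrelated outcomes. Each row below gives width $n^{-1/2}$ up to logarithms.

| Assumed of the treatment | Sufficient $\epsilon_\mu$ | Sufficient $j$ |
|---|---|---|
| Positivity only: one candidate, $\delta_\pi=1$ | $n^{-1/4}$ | $n$ |
| One candidate, $\delta_\pi=n^{-1/6}$ | $n^{-1/6}$ | $n^{2/3}$ |
| A list containing $\pi^*$, $\epsilon_\pi=n^{-1/8}$ | $n^{-1/8}$ | $n^{1/2}$ |

Because the bands are simultaneous, they remain valid after optimization. Let $\widehat w$ minimize
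$$\tfrac12\{w^\top\widehat\Sigma w+\widehat W_\Sigma(w)\}-\lambda\{w^\top\widehat m-\widehat W_m(w)\}$$
over the simplex, subject to $w^\top\widehat m-\widehat W_m(w)\ge r_{\min}$. Also let $\widehat h_j$ be the maximum of $\widehat W_m(w)$ over vectors with exactly $j$ nonzero entries, each equal to $\pm1/j$.

**Corollary 4.1.** *On the event in Theorem 3.1, the following hold.*

*(i) If $w$ is in the simplex and $w^\top m^a\ge r_{\min}+2\widehat W_m(w)$, then $\widehat w$ exists, is feasible for $\mathsf P_{\rm MV}$, and satisfies*
$$J(\widehat w)-J(w)\le\widehat W_\Sigma(w)+2\lambda\widehat W_m(w).$$

*(ii) For every $j\le k$, fewer than $j$ of the intervals $\widehat m_i\pm\widehat h_j$, $i\le k$, miss $m_i^a$.*

When the return constraint is absent or sufficiently slack, part (i) bounds the regret by the width at the optimal allocation alone. For part (ii), suppose the residual covariance $\mathbb E\{T(Y-\mu)(Y-\mu)^\top\}$ has spectral norm at most $\nu$. Under the conditions of Theorem 4.2 we then have $\widehat h_j\le C\rho_\pi\sqrt{\nu/j}+\Xi$. The bound on the number of misses holds whether or not $\nu$ is small.

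## 5 Lower Bounds

Let $\bar w=\mathbf 1/k$ and $\theta=\bar w^\top m^a$. Given lists, let $\mathcal P$ contain the laws satisfying (C1), (C2) and (B1). Let $\mathcal P(\bar\tau)\subset\mathcal P$ contain those that also satisfy (B2) and $\tau(\bar w)\le\bar\tau$.

**Theorem 5.1.** *Let $\eta=1/4$ and let $n$ exceed an absolute constant. Let $\delta_\pi,\epsilon_\pi,\delta_\mu,\epsilon_\mu\in[0,1]$, $k^{-1/2}\le\bar\tau\le1$ and $\log k\le\frac14\max(n\epsilon_\mu^2,\sqrt n)$. There exist a finite covariate space and lists, obeying the size and diameter bounds in (B2) and (B3), for which the following hold with $3n$ observations.*

*(i) Every estimator $\widehat\theta$ satisfies*
$$\sup_{\mathcal P(\bar\tau)}\mathbb E|\widehat\theta-\theta|\ge c\Big(n^{-1/2}+\frac{\rho_\pi\rho_\mu}{\log^2n}\Big).$$
*This remains true over laws with no unmeasured confounding and conditionally independent outcomes.*

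*(ii) Every interval $I$ that covers $\theta$ with probability at least $0.9$ throughout $\mathcal P$ satisfies*
$$\sup_{\mathcal P(\bar\tau)}\mathbb E|I|\ge c\Big(n^{-1/2}+\rho_\pi\bar\tau+\frac{\rho_\pi\rho_\mu}{\log^2n}\Big).$$

For $k$ polynomial in $n$, Theorems 3.1, 4.2 and 5.1 determine the optimal honest length, in the worst case over lists and up to logarithms:
$$n^{-1/2}+(\delta_\pi+\epsilon_\pi^2)(\delta_\mu+\epsilon_\mu^2+\bar\tau).$$
When $\bar\tau\le\rho_\mu$, this is also the minimax estimation rate with the outcome model known to be correct. In that regime, honesty over all outcome regressions costs only logarithmic factors. When $\bar\tau=1$, as for a single noisy outcome, the worst-case length is at least of order $\rho_\pi$, however good the outcome model is.

## 6 Discussion

Diversification lowers the risk of an allocation, and it also lowers what must be assumed to evaluate that allocation in a counterfactual world. The width of an honest band factors into a term for the treatment, which must be assumed, and a term for the outcomes, which can be measured.

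Several questions remain. Our optimality statement concerns means and the worst case over lists; particular classes, and the regret itself, may admit faster rates. The constants are conservative. Programs (2) and (3) are convex, but we do not claim that they can be solved in polynomial time. Since Theorem 3.1 allows arbitrary $\widehat\mu$ and $\widehat u$, approximate solutions retain coverage.

## References

Armstrong, T. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

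Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2021). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Du, J.-H., Zeng, Z., Kennedy, E., Wasserman, L. and Roeder, K. (2024). Causal inference for genomic data with multiple heterogeneous outcomes. arXiv:2404.09119.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

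Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kim, K., Mishler, A. and Zubizarreta, J. (2022). Counterfactual mean-variance optimization. arXiv:2209.09538.

Liu, L., Mukherjee, R. and Robins, J. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statist. Sci.* 35.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin. *Ann. Statist.* 26.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

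Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zheng, J., Wu, J., D'Amour, A. and Franks, A. (2022). Sensitivity to unobserved confounding in studies with factor-structured outcomes. arXiv:2208.06552.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2020). The promises of parallel outcomes. arXiv:2012.05849.

---

# SUPPLEMENTARY MATERIAL

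## A Proofs

**Extra notation.** $\mathbb P_n$ is the empirical measure of a generic i.i.d. sample of size $n$. We write $\operatorname{aconv}\mathcal H=\operatorname{conv}(\mathcal H\cup-\mathcal H)$, and TV for total variation distance.

### A.1 Proof of Theorem 3.1

Condition on fold 1, and let $p_0\in\Pi$ attain the minimum in (B1). Since $\pi=\mathbb E(\pi^*\mid X)$, Jensen's inequality gives $\|\pi-p_0\|_{\mathbb P}\le\delta_\pi$ as well.

Let $\psi$ be the vector of first and second moments of $Y^a$, and $\widehat\psi$ its estimate in (1). By (C1), $\psi=\mathbb P(\widehat V+R/\pi^*)$. Hence
$$\begin{aligned}\widehat\psi-\psi={}&(\mathbb P_3-\mathbb P)\Big(\widehat V+\frac R{\tilde\pi}\Big)+(\mathbb P-\mathbb P_2)\Big\{\Big(\frac1{\tilde\pi}-\frac1{\pi^*}\Big)R\Big\}-\mathbb P_3\Big(\frac{T-\pi}{\tilde\pi}\widehat u\Big)\\&+\mathbb P_2\Big\{\Big(\frac1{p_0}-\frac1{\pi^*}\Big)R\Big\}-\mathbb P_3\Big(\frac{\pi-p_0}{\tilde\pi}\widehat u\Big)\\&+\mathbb P_2\Big\{\Big(\frac1{\tilde\pi}-\frac1{p_0}\Big)R\Big\}-\mathbb P_3\Big\{\Big(\frac{p_0}{\tilde\pi}-1\Big)\widehat u\Big\}.\end{aligned}$$

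Put $x=\log(8K/\alpha)$. Each coordinate of each term on the first line is a centered average of independent variables bounded by $2/\eta$. For the third term this holds conditionally on fold 2 and the covariates of fold 3, which determine $\widehat u$. By Hoeffding's inequality, the first line has sup-norm at most $6\sqrt2\,\eta^{-1}\sqrt{x/n}$, except with probability $6Ke^{-x}$.

If $|g|\le1$ and $\|g\|_{\mathbb P}\le\delta_\pi$, Bernstein's inequality gives, except with probability $e^{-x}$,
$$\mathbb P_ng^2\le\delta_\pi^2+\delta_\pi\sqrt{2x/n}+x/(3n)\le\big(\delta_\pi+\sqrt{x/(2n)}\big)^2.$$
Apply this to $\pi^*-p_0$ on fold 2 and to $\pi-p_0$ on fold 3. For $v\in\mathbb B$, both $\widehat\sigma(v)$ and $\|v^\top\widehat u\|_{\mathbb P_3}$ are at most 2. By Cauchy–Schwarz, the inner product of $v$ with the second line has absolute value at most
$$\eta^{-2}\delta_\pi\widehat\sigma(v)+\eta^{-1}\delta_\pi\|v^\top\widehat u\|_{\mathbb P_3}+2\sqrt2\,\eta^{-2}\sqrt{x/n}.$$

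The third line is bounded by the maximum in $D(v,\widehat u)$. Since $8\sqrt2<12$ and $(6K+2)e^{-x}\le\alpha$, we have $|v^\top(\widehat\psi-\psi)|\le\widehat W(v)$ for all $v\in\mathbb B$, with probability at least $1-\alpha$.

Finally take $v=(w,0)$ and $v=(0,w\otimes w)$, which lie in $\mathbb B$ when $w$ does, and use
$$|(w^\top\widehat m)^2-(w^\top m^a)^2|\le(1+|w^\top\widehat m|)\,|w^\top(\widehat m-m^a)|.\qquad\square$$

### A.2 Proof of Theorem 4.1

The following lemma adapts the sampling argument of Schapire et al. (1998); see also Srebro et al. (2010).

**Lemma A.1.** *For $j=1,2$, let $\mathcal H_j$ be a finite set of functions bounded by $b_j\le2$. Put*
$$\gamma^2=n^{-1}\Big\{1+\sum_jb_j^2\log(2|\mathcal H_j|)\Big\}.$$
*There is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\gamma\log n$ such that, for all $f\in\operatorname{aconv}\mathcal H_1+\operatorname{aconv}\mathcal H_2$,*
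$$\|f\|_{\mathbb P}\le3\|f\|_{\mathbb P_n}+\xi,\qquad\|f\|_{\mathbb P_n}\le3\|f\|_{\mathbb P}+\xi.$$

*Proof.* Write $f=f_1+f_2$ and fix $t\in[n^{-1/2},4]$. If $b_j\le t/8$, put $\bar f_j=0$. Otherwise let $\bar f_j$ average $\lceil128b_j^2t^{-2}\log(4n)\rceil$ independent draws from a distribution on $\pm\mathcal H_j$ with mean $f_j$. Let $\bar f=\bar f_1+\bar f_2$. By Hoeffding's inequality, at each point $|\bar f-f|>t/4$ has probability at most $1/n$ over these draws.

As $f$ varies, there are at most $\exp(Cn\gamma^2t^{-2}\log n)$ possible functions $\bar f$. Let $\mathcal E_t$ consist of the sets $\{|\bar f|>3t/4\}$ and the empty set, and define
$$G_t=\max_{E\in\mathcal E_t}\max\{\mathbb P(E)-2\mathbb P_n(E),\ \mathbb P_n(E)-2\mathbb P(E)\}.$$
The binomial moment generating function shows that each difference $G$ in this maximum satisfies $\mathbb Ee^{nG/2}\le1$. Therefore
$$\mathbb EG_t\le2n^{-1}\log(2|\mathcal E_t|)\le C\gamma^2t^{-2}\log n.$$

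Let $(Q,Q')$ be either ordering of $(\mathbb P,\mathbb P_n)$. Averaging over $\bar f$ gives
$$Q(|f|>t)\le\mathbb E_{\bar f}\,Q(|\bar f|>3t/4)+\tfrac1n\le2Q'(|f|>t/2)+G_t+\tfrac3n.$$
Integrate against $2t\,dt$, bounding the range $t<n^{-1/2}$ by $1/n$. This gives $Qf^2\le8Q'f^2+\xi^2$, where
$$\xi^2=49/n+\int_{n^{-1/2}}^42tG_t\,dt,\qquad\mathbb E\xi^2\le C\gamma^2\log^2n.\qquad\square$$

*Proof of the theorem.* Choose $\mu_i^\circ\in\mathcal F_i$ within $\delta_\mu$ of $\mu_i$. Apply Lemma A.1 on fold 1 with
$$\mathcal H_1=\{T(Y_i-\mu_i^\circ):i\le k\},\qquad\mathcal H_2=\{T(\mu_i^\circ-g):g\in\mathcal F_i,\ i\le k\}.$$
Here $b_1=2$ and $b_2=\epsilon_\mu$, so $\gamma\le C(\kappa+\epsilon_\mu^2)$. The lemma covers every function $Tw^\top(Y-f)$ with $w\in\mathbb B$ and $f\in\mathcal F$.

Write $S_0(w,f)$ for the population version of $S(w,f)$. The conditional mean minimizes squared error, so $S_0(w,f)\ge\tau(w)$ for all $f$. Also $S_0(w,\mu^\circ)\le\tau(w)+\delta_\mu$. Thus, for all $w\in\mathbb B$ and $f'\in\mathcal F$,
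$$S(w,\mu^\circ)\le3\tau(w)+3\delta_\mu+\xi\le9S(w,f')+3\delta_\mu+4\xi.$$
The minimum in (2) is therefore at most $3\delta_\mu+4\xi$. Taking $f'=\mu^\circ$ in the objective at $\widehat\mu$, we obtain
$$S_0(w,\widehat\mu)\le3S(w,\widehat\mu)+\xi\le27S(w,\mu^\circ)+9\delta_\mu+13\xi\le81\tau(w)+90\delta_\mu+40\xi.\qquad\square$$

### A.3 Proof of Theorem 4.2

In the next bound, the size of the list multiplies only the standard deviation in direction $v$.

**Lemma A.2.** *Let $U$ be a function with values in $[-2,2]^K$, and let $\mathcal G$ be a finite set of functions bounded by $b$. With $\ell=(\log|\mathcal G|/n)^{1/2}$,*
$$\mathbb E\sup_{v\in\mathbb B,\,g\in\mathcal G}\Big\{|(\mathbb P_n-\mathbb P)(g\,v^\top U)|-4b\ell\big(\|v^\top U\|_{\mathbb P_n}+\|v^\top U\|_{\mathbb P}\big)\Big\}\le Cb\sqrt{\frac{\log(2K)}n}.$$

*Proof.* Introduce an independent sample $Z_1',\dots,Z_n'$ with empirical measure $\mathbb P_n'$. Put
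$$d_t^g=(gU)(Z_t)-(gU)(Z_t'),\qquad s_g(v)^2=n^{-1}\sum_t(v^\top d_t^g)^2.$$
Then $s_g(v)\le b(\|v^\top U\|_{\mathbb P_n}+\|v^\top U\|_{\mathbb P_n'})\le4b$. By Jensen's inequality and symmetry, the expectation in the lemma is at most
$$\mathbb E\sup_{v,g}\Big\{\Big|n^{-1}\sum_t\zeta_tv^\top d_t^g\Big|-4\ell s_g(v)\Big\},$$
where $\zeta$ is uniform on $\{\pm1\}^n$.

Condition on both samples. Let $\vartheta=4b\{2\log(4K)/n\}^{1/2}$ and
$$\mathcal A_g=\Big\{z\in\mathbb R^n:\Big\|n^{-1}\sum_tz_td_t^g\Big\|_\infty\le\vartheta\Big\}.$$
This set is convex, and it contains $\zeta$ with probability at least $1/2$ by Hoeffding's inequality.

Talagrand's (1995) inequality states that $\Pr(\zeta\in\mathcal A)\Pr\{\operatorname{dist}(\zeta,\mathcal A)>s\}\le e^{-s^2/16}$ for convex $\mathcal A$ and Euclidean distance. A union bound then gives
$$\mathbb E\Big(\max_g\operatorname{dist}(\zeta,\mathcal A_g)-4\ell\sqrt n\Big)_+\le C.$$
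Projecting $\zeta$ onto $\mathcal A_g$ and applying Cauchy–Schwarz shows that
$$\Big|n^{-1}\sum_t\zeta_tv^\top d_t^g\Big|\le\vartheta+n^{-1/2}\operatorname{dist}(\zeta,\mathcal A_g)\,s_g(v).$$
The expectation is therefore at most $\vartheta+Cb/\sqrt n$. $\square$

*Proof of the theorem.* Condition on fold 1 and write $\sigma(v)=\|v^\top R\|_{\mathbb P}$. Consider the correction given by
$$u^\circ(X)=\mathbb E(V-\widehat V\mid X,A=a).$$
It takes values in $[-2,2]^K$ and satisfies $\|v^\top u^\circ\|_{\mathbb P}\le\eta^{-1/2}\sigma(v)$. Apply Lemma A.1, with $\mathcal H_2=\{0\}$, to the coordinates of $R$ on fold 2 and to those of $u^\circ$ on fold 3. For all $v\in\mathbb B$,
$$\sigma(v)\le3\widehat\sigma(v)+\xi_2,\qquad\widehat\sigma(v)\le3\sigma(v)+\xi_2,\qquad\|v^\top u^\circ\|_{\mathbb P_3}\le3\eta^{-1/2}\sigma(v)+\xi_3,\tag{4}$$
where $\mathbb E(\xi_2+\xi_3)\le C\kappa\log n$.

The population version of the difference inside $D(v,u^\circ)$ has absolute value
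$$\Big|\mathbb P\Big\{\Big(\frac p{\tilde\pi}-1\Big)\Big(\frac1p-\frac1\pi\Big)v^\top R\Big\}\Big|\le\eta^{-3}\epsilon_\pi(\epsilon_\pi+\delta_\pi)\sigma(v)\le\eta^{-3}\rho_\pi\sigma(v).$$
Apply Lemma A.2 on fold 2 with $U=R$ and $b=\epsilon_\pi/\eta^2$, and on fold 3 with $U=u^\circ$ and $b=\epsilon_\pi/\eta$. In both cases $\ell\le\epsilon_\pi$. For some $G\ge0$ with $\mathbb EG\le C\kappa$,
$$\begin{aligned}D(v,u^\circ)\le{}&\eta^{-3}\rho_\pi\sigma(v)+4\eta^{-2}\epsilon_\pi^2\{\widehat\sigma(v)+\sigma(v)\}\\&+4\eta^{-1}\epsilon_\pi^2\{\|v^\top u^\circ\|_{\mathbb P_3}+\|v^\top u^\circ\|_{\mathbb P}\}+\eta^{-1}\delta_\pi\|v^\top u^\circ\|_{\mathbb P_3}+G\\\le{}&\eta^{-3}\rho_\pi\{4\widehat\sigma(v)+24\sigma(v)+5\xi_3\}+G\\\le{}&76\,\eta^{-3}\rho_\pi\widehat\sigma(v)+C\rho_\pi(\xi_2+\xi_3)+G.\end{aligned}$$
The minimum in (3) is thus at most $C\rho_\pi(\xi_2+\xi_3)+G$. Together with (4), this gives
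$$\widehat W(v)\le C\{\kappa+\rho_\pi\sigma(v)+\rho_\pi(\xi_2+\xi_3)+G\}\qquad(v\in\mathbb B).$$

Now $\sigma(w,0)=S_0(w,\widehat\mu)$, while
$$\sigma(0,w\otimes w)=\|T\{(w^\top Y)^2-(w^\top\widehat\mu)^2\}\|_{\mathbb P}\le2S_0(w,\widehat\mu).$$
Also $|w^\top\widehat m|\le4/\eta$. Theorem 4.1 completes the proof. $\square$

### A.4 Proof of Corollary 4.1

On the coverage event, the given $w$ satisfies the estimated constraint, and every point satisfying that constraint satisfies the true one. The estimated objective is continuous and lies between $J$ and $J+\widehat W_\Sigma+2\lambda\widehat W_m$. This proves (i).

If $j$ intervals missed, put weights $\operatorname{sign}(\widehat m_i-m_i^a)/j$ on those outcomes. Then $w^\top(\widehat m-m^a)>\widehat h_j\ge\widehat W_m(w)$, a contradiction. $\square$

### A.5 Proof of Theorem 5.1

We use a second-moment form of soft covering (Wyner 1975; Cuff 2013).

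**Lemma A.3.** *Let $H$ have density $\varrho>0$ with respect to the uniform law on $\{\pm1\}^n$. Let $P_\omega$ have density $\ell_\omega$ with respect to a probability measure $Q$. Suppose $\mathbb E\{\varrho(\omega)^2Q\ell_\omega^2\}\le\Gamma$ for uniform $\omega$. Draw $\omega^1,\dots,\omega^M$ independently and uniformly, and let $\widehat H$ give them probabilities proportional to $\varrho(\omega^r)$. Then*
$$\mathbb E\operatorname{TV}\Big(\int P_\omega\,d\widehat H,\int P_\omega\,dH\Big)\le\sqrt{\Gamma/M},\qquad\operatorname{TV}(\mathbb E\widehat H,H)\le\sqrt{\Gamma/M}.$$

*Proof.* Let $\widetilde H$ put mass $\varrho(\omega^r)/M$ at $\omega^r$, so that $\mathbb E\widetilde H=H$. Let $G$ be the $L_1(Q)$ distance between $\int\ell_\omega\,d\widetilde H$ and $\int\ell_\omega\,dH$. A variance bound gives $\mathbb EG\le\sqrt{\Gamma/M}$. The total mass of $\widetilde H$ is within $G$ of one, so $\|\widehat H-\widetilde H\|_1\le G$. Both claims follow. $\square$

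**Reduction to testing.** Suppose two priors give sample distributions within $0.1$ in total variation. Suppose also that each places $\theta$ in its own set with probability at least $0.9$, and that the two sets are at distance $\Delta$. Then every estimator has Bayes risk at least $\Delta/6$ under one of the priors.

If both priors are supported on $\mathcal P$, an interval with coverage $0.9$ meets both sets with probability at least $1/2$ under the first prior. Its expected length there is at least $\Delta/2$. For part (ii), only the first prior needs to be supported on $\mathcal P(\bar\tau)$. It suffices to obtain each term of the bounds separately, using the same lists.

**The lists.** If $\epsilon_\pi^2$ or $\epsilon_\mu^2$ is below $n^{-1/2}$, replace it by zero. This changes the claimed bounds by at most a constant factor. Put
$$\beta=\epsilon_\pi/4,\quad d=\delta_\pi/4,\quad\beta'=\epsilon_\mu/4,\quad d'=\delta_\mu/4,\quad M_\pi=\lfloor e^{n\epsilon_\pi^2}\rfloor,\quad M_\mu=\lfloor e^{n\epsilon_\mu^2}\rfloor.$$
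Take $\Pi=\{p_r:r\le M_\pi\}$ and $\mathcal F_i=\{f_r:r\le M_\mu\}$, defined on a disjoint union as follows.

| Part of the covariate space | $p_r$ | $f_r$ |
|---|---|---|
| Two points $x_\pm$ | $1/2$ | $\pm1$ |
| $x\in\{\pm1\}^{M_\pi}$ | $(1+\beta x_r)/2$ | $0$ |
| Cell $0$ | $1/2$ | $0$ |
| Cells $j=1,\dots,n$ | $1/(2+\beta\zeta_j^r)$ | $\beta'\omega_j^r$ |

The codewords $\zeta^r,\omega^r\in\{\pm1\}^n$ are chosen in Step 4. The size and diameter bounds hold for any choice. Units with $A\ne a$ always report $Y=0$.

**Step 1: the term $n^{-1/2}$.** Support $X$ on $x_\pm$, with $\pi^*=1/2$ and $Y^a=\pm\mathbf 1$. Compare the two laws with $\Pr(X=x_+)=1/2\pm c/\sqrt n$.

**Step 2: the term $\rho_\pi\bar\tau$.** Let $X$ be uniform on the cube and let $Y^a=\bar\tau B\mathbf 1$, where $B\in\{\pm1\}$. Under $P_r$, let $\pi^*=p_r$ and let $B$ be an independent fair sign. Then $P_r\in\mathcal P(\bar\tau)$ and $\theta=0$.

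For a first alternative, take $\mathbb E(B\mid X)=dp_r$ and $1/\pi^*=1/p_r+dB$. This law belongs to $\mathcal P$ and has the same observed distribution as $P_r$. It has $\theta=d\bar\tau/2$, which gives the term $\delta_\pi\bar\tau$.

For a second alternative, when $\beta>0$, let $P_r'$ have $\pi^*=p_r$ and $\mathbb E(B\mid X=x)=\beta x_r/(1+\beta x_r)$. Then $P_r'\in\mathcal P$ and $\theta=-\bar\tau\beta^2/(1-\beta^2)$.

Take as reference the observed law in which $X$, $T$ and $B$ are independent and uniform. Relative to it, $P_r$ and $P_r'$ have densities $1+\beta x_r\varphi$, with $\varphi=2T-1$ and $\varphi=2T-1+TB$ respectively. In both cases $\mathbb E\varphi^2\le3/2$, and the perturbations for distinct $r$ are orthogonal. Each uniform mixture over $r$ of the $3n$-fold products therefore has $\chi^2$ divergence at most $e^{4.5n\beta^2}/M_\pi=o(1)$ from the reference. This gives the term $\epsilon_\pi^2\bar\tau$.

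**Step 3: product priors for the term $\rho_\pi\rho_\mu$.** We match moments of Poisson intensities, in the manner of Wu and Yang (2019) and Zeng et al. (2024). Let $L=\lceil2\log_2n\rceil$ and $z_*=L^{-2}$. Let $y_0,\dots,y_L$ be the Chebyshev extreme points of $[z_*,1]$, and let $c_l$ be the values at zero of their Lagrange basis polynomials. The $c_l$ alternate in sign, so interpolating the Chebyshev polynomial gives
$$\|c\|_1=\cosh\{2L\operatorname{artanh}(1/L)\}<5.$$
Let $(z,s)=(y_l,\operatorname{sign}c_l)$ with probability $|c_l|/\|c\|_1$. For polynomials $q$ of degree at most $L$,
$$\mathbb E\{s\,q(z)\}=q(0)/\|c\|_1.\tag{5}$$

Index the two hypotheses by $h=\pm1$. Draw independent copies $(z_j,s_j)$ for $j\le n$. Given these, draw independent signs $\zeta_j$ and $\omega_{ij}$, $i\le k$, with means
$$\mathbb E\zeta_j=\beta z_*/z_j,\qquad\mathbb E\omega_{ij}=\beta'hs_j.$$

In cell $j$, the numbers of units with $T=1$ and $T=0$ are independent Poisson variables with means
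$$z_j\qquad\text{and}\qquad z_j(1+\beta\zeta_j)+dz_*.$$
Call the sum of these means $\Lambda_j$. Given these parameters and the cell, the counterfactuals are independent signs, independent of $T$, with means
$$\mu_i(j)=\beta'\omega_{ij}+d'hs_j.$$
Cell $0$ has both intensities equal to $2n$ and $Y^a=0$.

The total intensity $\Lambda$ lies in $[4n,7n]$, and dividing by it defines a law for one unit. Its propensity in cell $j$ is $1/(2+\beta\zeta_j+dz_*/z_j)$, and $\tau(\bar w)\le k^{-1/2}$. If $\zeta$ and every $\omega_i=(\omega_{ij})_j$ are codewords, this law belongs to $\mathcal P(\bar\tau)$.

We first compare the two Poisson experiments under the product priors. Let $q_{bb'}(z)$ be the probability, given $z$, that a cell has counts $(b,b')$. With $\operatorname{Poi}(b;t)=e^{-t}t^b/b!$,
$$q_{bb'}(z)=\operatorname{Poi}(b;z)\sum_{\zeta=\pm1}\frac{1+\zeta\beta z_*/z}2\operatorname{Poi}\big(b';z(1+\beta\zeta)+dz_*\big).$$
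The apparent pole in the sum cancels. Hence $q_{bb'}$ is entire, and $q_{bb'}(0)=0$ for $b\ge1$. On the circle $|z|=2$ it is bounded by $C2^b3^{b'}/(b!\,b'!)$. Cauchy's estimates and (5), applied to its Taylor polynomial, give
$$\sum_{b\ge1,\,b'\ge0}|\mathbb E\{s\,q_{bb'}(z)\}|\le C2^{-L}.$$

Given $(z,s)$ and the counts, the outcomes in the cell have a law $\mathcal L_{hs,b}$ that depends only on $hs$ and $b$. At counts $(b,b')$, the two hypotheses therefore differ by the signed measure
$$\mathbb E\{s\,q_{bb'}(z)\}\,(\mathcal L_{1,b}-\mathcal L_{-1,b}),$$
which vanishes for $b=0$. The cells are independent, so the two experiments are within $Cn2^{-L}=o(1)$ in total variation.

Next we separate the targets. We have $\Lambda\theta=k^{-1}\sum_i\Theta_i$, where $\Theta_i=\sum_j\Lambda_j\mu_i(j)$. The summands of $\Theta_i$ are bounded and i.i.d. By (5), their mean is
$$h(\beta'^2+d')\,\mathbb E\big[s\{2z+(\beta^2+d)z_*\}\big]=h\Delta,\qquad\Delta=\frac{(\beta^2+d)(\beta'^2+d')}{L^2\|c\|_1}\ge\frac{c\,\rho_\pi\rho_\mu}{\log^2n}.$$
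Consequently
$$\mathbb E|\Theta_i-hn\Delta|\le C\sqrt n.\tag{6}$$

**Step 4: restriction to the lists.** Draw the two codebooks independently and uniformly. Given $(z_j,s_j)_j$, replace the laws of $\zeta$ and of each $\omega_i$ by their reweighted versions from Lemma A.3, keeping the draws conditionally independent. If $\beta$ or $\beta'$ is zero, the corresponding signs play no role and need no replacement.

For $\zeta$, let $P_\zeta$ be the law of the counts with $T=0$, and let $Q$ have Poisson means $z_j+dz_*$. Then $\mathbb E\varrho^2\le(1+\beta^2)^n$ and $Q\ell_\zeta^2\le e^{n\beta^2}$. Thus $\Gamma\le e^{2n\beta^2}$.

For $\omega_i$, condition also on the counts with $T=1$ in cells $1,\dots,n$. Their sum is at most $2n$, except with probability $e^{-cn}$. Let $P_{\omega_i}$ be the law of the $i$th outcome of these units, and let $Q$ have means $d'hs_j$. Each unit contributes a factor $1+\beta'^2/(1-d'^2)$ to $Q\ell_{\omega_i}^2$. Thus $\Gamma\le e^{5n\beta'^2}$.

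The $k$ outcomes are conditionally independent. Averaged over codebooks, the replacements therefore change each data distribution in total variation by at most
$$e^{-cn}+\sqrt{e^{2n\beta^2}/M_\pi}+k\sqrt{e^{5n\beta'^2}/M_\mu}\le Ce^{-c\sqrt n},$$
where a term is omitted if no replacement was made. Here we used the bound on $\log k$ and the fact that each nonzero $n\epsilon^2$ is at least $\sqrt n$.

By the second claim of Lemma A.3, the law of each $\Theta_i$, averaged over codebooks, also changes by at most $Ce^{-c\sqrt n}$. Since $|\Theta_i|\le Cn$, the bound (6) persists. Hence $\mathbb E|\Lambda\theta-hn\Delta|\le C\sqrt n$.

If $\Delta\le C_0n^{-1/2}$ for a large constant $C_0$, Step 1 already gives the required bound, with arbitrary codebooks. Otherwise Markov's inequality and $\Lambda\le7n$ show that $h\theta\ge\Delta/14$, except with probability at most $0.01$ for each $h$. Add these two failure probabilities to the two replacement distances, and fix codebooks for which this sum is at most its average.

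The resulting priors are supported on $\mathcal P(\bar\tau)$. They separate $\theta$ by $\Delta/7$ with probability at least $0.9$, and their Poisson experiments are within $0.05$ in total variation for large $n$.

Finally, the Poisson experiment contains at least $3n$ units except with probability $e^{-cn}$. On that event, $3n$ units selected at random form an i.i.d. sample from the normalized law. The fixed-size experiments are therefore within $0.1$ in total variation, and the reduction to testing gives the term $\rho_\pi\rho_\mu/\log^2n$.

Steps 1, 3 and 4 use only unconfounded laws with conditionally independent outcomes, and they prove (i). Together with Step 2 they prove (ii). $\square$
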